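# On a Short Convergence Proof for the Generalized Shift-HSS Splitting Method

Claude

*Autonomous unpublished manuscript*

**Keywords:** Generalized shift-HSS splitting, Saddle point problem, Nonsymmetric positive definite, Cayley transform, Convergence.

**Abstract.** We give a short, self-contained proof of the convergence theorem of Huang and Su for the generalized shift-HSS splitting (GSFHSS) iteration. The theorem concerns saddle point systems with a positive definite, possibly nonsymmetric (1,1)-block and an off-diagonal block of full column rank. It gives convergence under an inequality between the two positive parameters and certain Rayleigh quotients of the eigenvectors. After a Cayley transform, this inequality says that a quadratic polynomial is positive at one point of the imaginary axis. One difference quotient then finishes the proof, and no root-location criterion is needed.

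## Introduction

Let $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$, and write $H=\frac12(A+A^T)$ and $S=\frac12(A-A^T)$. Throughout, $H$ is positive definite and $B$ has full column rank. The system under study is

$$
Kx=\begin{pmatrix}A&B\\-B^T&0\end{pmatrix}\begin{pmatrix}u\\v\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix}.\tag{1}
$$

Such systems occur in fluid dynamics and constrained optimization, among other fields; see the survey [1].

Bai, Golub and Ng [2] introduced the Hermitian and skew-Hermitian splitting (HSS) iteration. Bai, Yin and Su [3] introduced shift-splitting, which Cao, Du and Niu [4] carried over to saddle point problems. Huang and Su [5] combined the two constructions in the GSFHSS iteration and proved a conditional convergence theorem for it.

Their proof, the only one known to me, derives a complex quadratic equation for an eigenvalue $\lambda$ and treats a vanishing leading coefficient separately. It then quotes the test $|\Phi-\bar\Phi\Psi|+|\Psi|^2<1$ for the roots of $\lambda^2-\Phi\lambda+\Psi$ to lie in the unit disk, and verifies this test by expanding the moduli and estimating a square root. The proof below needs neither the test, nor its verification, nor the degenerate case. The single identity (8) replaces them.

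The ingredients have precedents. Salkuyeh, Masoudi and Hezari [6] pass to $(1-\lambda)/(1+\lambda)$ and take real parts to analyse generalized shift-splitting. Their shift is a positive diagonal matrix, whereas the shift here contains the product $HS$. The division leading to (8) is the degree-two case of the continued fraction method of Wall [7] and Frank [8]; see also [9]. Lemma 2.2 is the standard HSS estimate of [2], which [5] also uses. The contribution of this note is the resulting short proof, and no result from these papers is assumed.

## On the Convergence of the GSFHSS Iteration

Fix $\alpha,\beta>0$. The GSFHSS splitting is $K=M-N$, where

$$
M=\frac12\begin{pmatrix}\frac1\alpha(\alpha I+H)(\alpha I+S)&B\\-B^T&\beta I\end{pmatrix},\qquad
N=\frac12\begin{pmatrix}\frac1\alpha(\alpha I-H)(\alpha I-S)&-B\\B^T&\beta I\end{pmatrix}.\tag{2}
$$

As in [5], the iteration matrix $\tau(\alpha,\beta)=M^{-1}N$ is taken to be defined, that is, $M$ is nonsingular. The iteration converges for every starting vector exactly when all eigenvalues of $\tau(\alpha,\beta)$ have modulus less than one.

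Let $\lambda$ be an eigenvalue, with eigenvector $x=(u^*,v^*)^*$, where $u\in\mathbb C^n$ and $v\in\mathbb C^m$. Since $(\alpha I\pm H)(\alpha I\pm S)=\alpha^2I+HS\pm\alpha A$, the equation $Nx=\lambda Mx$ reads

$$
\begin{aligned}
(1-\lambda)(\alpha^2I+HS)u&=\alpha(1+\lambda)(Au+Bv),\\
(1-\lambda)\beta v&=-(1+\lambda)B^Tu.
\end{aligned}\tag{3}
$$

**Lemma 2.1.** *We have $\lambda\ne1$ and $u\ne0$.*

**Proof.** If $\lambda=1$, then $Kx=0$, so $u^*Hu=\operatorname{Re}(x^*Kx)=0$. This gives $u=0$, then $Bv=0$, and then $x=0$, which is impossible. Hence $\lambda\neq1$. By the second equation of (3), $u=0$ would now force $v=0$. □

**Lemma 2.2.** *If $B^Tu=0$, then $|\lambda|<1$.*

**Proof.** By (3), $v=0$, so the first row of $Nx=\lambda Mx$ gives

$$
\lambda(\alpha I+S)u=(\alpha I+H)^{-1}(\alpha I-H)(\alpha I-S)u.
$$

Because $S$ is skew-symmetric, both vectors $(\alpha I\pm S)u$ have squared norm $\alpha^2\|u\|_2^2+\|Su\|_2^2>0$. Therefore $|\lambda|\le\max_\mu|\alpha-\mu|/(\alpha+\mu)<1$, where $\mu>0$ runs over the eigenvalues of $H$. □

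**Theorem 2.1** (Huang and Su [5]). *Let $H$ be positive definite, let $B$ have full column rank, and let $\alpha,\beta>0$ be such that $M$ is nonsingular. For an eigenvalue $\lambda$ of $\tau(\alpha,\beta)$ with eigenvector $(u^*,v^*)^*$, define real numbers $a>0$, $b$, $c$, $d$ and $e\ge0$ by*

$$
\frac{u^*Au}{u^*u}=a+bi,\qquad \frac{u^*HSu}{u^*u}=c+di,\qquad \frac{u^*BB^Tu}{u^*u}=e.\tag{4}
$$

*If $e=0$, or if*

$$
\alpha\beta a\,(\alpha^2a+ac+bd)>ed^2,\tag{5}
$$

*then $|\lambda|<1$. In particular, the GSFHSS iteration converges if (5) holds for every eigenvector with $B^Tu\ne0$.*

**Proof.** Lemma 2.2 covers $e=0$, so assume (5). Put

$$
z=\frac{1+\lambda}{1-\lambda},\qquad k=\frac{\alpha e}{\beta}\ge0 .
$$

Since $\operatorname{Re}z=(1-|\lambda|^2)/|1-\lambda|^2$, it suffices to show that $\operatorname{Re}z>0$.

Substitute $v=-zB^Tu/\beta$ into the first equation of (3), and multiply on the left by $u^*/u^*u$. This shows that $z$ is a zero of

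$$
p(t)=kt^2-\alpha(a+bi)t+\alpha^2+c+di.\tag{6}
$$

On the imaginary axis, $p$ is real at the point $\zeta=id/(\alpha a)$. Its value there is

$$
p(\zeta)=\alpha^2+c+\frac{bd}{a}-\frac{ed^2}{\alpha\beta a^2},\tag{7}
$$

so (5) says precisely that $p(\zeta)>0$. Hence $z\ne\zeta$, and

$$
\frac{p(\zeta)}{z-\zeta}=\frac{p(\zeta)-p(z)}{z-\zeta}=\alpha(a+bi)-k(z+\zeta).
$$

Taking real parts and using $\operatorname{Re}\zeta=0$, we obtain

$$
\left(k+\frac{p(\zeta)}{|z-\zeta|^2}\right)\operatorname{Re}z=\alpha a.\tag{8}
$$

The bracket and the right-hand side are positive, so $\operatorname{Re}z>0$. □

The proof is complete. The two remarks below concern only the form of the hypothesis.

**Remark 2.1.** In the copy of [5] available to me, the displayed hypothesis of the theorem is corrupted: it repeats the estimate of Lemma 2.2 above. I have therefore taken the hypothesis from inequality (11) of [5], on which the proof there rests:

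$$
4a\tilde e\alpha^2(\alpha^2a+ac+bd)>(2\tilde ed)^2,\qquad \tilde e=\alpha e/\beta>0.
$$

This is equivalent to (5). The first factor $a$ appears as $\alpha$ in that copy, but the subsequent completion of the square requires $a$.

No strength is lost by this reading, because for $e>0$ condition (5) holds *if and only if* both zeros $z_1,z_2$ of $p$ have positive real part. Indeed, (8) applies to either zero. Conversely, the real number $p(\zeta)=k(z_1-\zeta)(z_2-\zeta)$ is positive whenever both factors lie in the open right half-plane.

The quadratic tested in [5] is $(1-\lambda)^2p\big(\frac{1+\lambda}{1-\lambda}\big)$. Thus every hypothesis under which that root test succeeds implies (5). We do not claim that (5) is necessary for convergence, since the second zero of $p$ need not correspond to an eigenvalue.

**Remark 2.2.** The estimate of Lemma 2.2 cannot itself be the intended hypothesis. The bound $\|(\alpha I+H)^{-1}(\alpha I-H)\|_2<1$ always holds, but the iteration can diverge. For example, take

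$$
A=\begin{pmatrix}7&5\\-5&1\end{pmatrix},\qquad B=\begin{pmatrix}1\\1\end{pmatrix},\qquad \alpha=1,\qquad\beta=\frac1{15}.
$$

Then

$$
2M=\begin{pmatrix}8&40&1\\-10&2&1\\-1&-1&\frac1{15}\end{pmatrix},\qquad
2N=\begin{pmatrix}-6&30&-1\\0&0&-1\\1&1&\frac1{15}\end{pmatrix},\qquad \det(2M)=\frac{116}{15}.
$$

For $x=(7,-5,60)^T$ we find $2Mx=(-84,-20,2)^T$ and $2Nx=(-252,-60,6)^T$, so $\lambda=3$ is an eigenvalue. Hence (5) cannot be dropped.
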